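# The Linear Laws of Information Distances in Noisy Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Many algorithms that learn a Gaussian graphical model from noisy samples test linear combinations of information distances. We ask which linear equalities and inequalities these distances obey on a graph with cycles. For every connected graph, their closed convex hull is an explicit polyhedral cone. Two graphs have the same cone exactly when they are equivalent in the sense of Zahin, Anguluri, Sankar, Kosut and Dasarathy. In particular, no linear law can see inside a biconnected component.

The answer changes when all partial correlations are nonnegative. Up to additive constants, the laws are then those of the graph's shortest-path metrics, and they determine every 3-connected graph. The constants vanish on outerplanar graphs but not in general. We construct a model whose information distance is not an average of shortest-path metrics of its own graph.

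## 1 Introduction

The information distance between two Gaussian variables is minus the logarithm of their absolute correlation. On a tree these distances add along paths, and independent measurement noise only lengthens pendant edges. This is why a tree can be learned, up to the labeling of its leaves, under noise of unknown variance [2, 3].

Zahin et al. [1] carried this approach to graphs with cycles. Their algorithm NoMAD compares linear combinations of distances within pairs of vertex triplets. Its target is an equivalence class $[G]$ that forgets the edges inside each biconnected component. Their impossibility result exhibits one confounding member of $[G]$, but it does not show that the whole class is confounded. For example, a noisy 6-cycle has a vanishing off-diagonal $3\times3$ minor, while the complete graph in the same class generically has none [5].

This leads to our question. *What are all the linear laws of information distances on a given graph, and how much of the graph do they determine?* Our contributions are as follows.

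- We find all such laws and show that they determine exactly $[G]$ (Theorem 3.1).
- We show that all identities follow from four-point conditions, even if the logarithm is replaced by other functions of the absolute correlations. This settles what the ancestor test of [1] detects (Theorem 3.2). The faithfulness assumption used there fails on every graph with both a cycle and a cut vertex, and we give an $O(p^2)$ procedure that does not need it.
- For attractive models we find the laws up to additive constants, and show that they determine every 3-connected graph (Theorem 4.1).
- We show that these constants cannot be removed in general (Theorem 4.2).

### 1.1 Related Work

Distance methods for latent trees are developed in [3, 4]. On general graphs, Sullivant, Talaska and Draisma [5] decide when a given covariance minor vanishes, which covers each individual four-point identity. Misra and Sullivant [6] prove that block graphs have toric vanishing ideals. Biaggi, Draisma and Mišinová [7] characterize the colored graphs whose whole ideal is binomial. We determine the binomial equations, and also the binomial inequalities in absolute correlations, of every connected graph.

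For attractive models the triangle inequality is the known path-product property [8]. Chebotarev [9] studies the resulting walk distances and their convergence to shortest-path metrics. Theorem 4.1(a) builds on that limit. Our outerplanar result combines Fomin's identity [10] with the circular decomposition of metrics [11]. Asking which ratios are bounded, and whether they are bounded by one, follows work on totally nonnegative matrices [12]. To our knowledge this has not been asked for attractive models on a prescribed graph.

## 2 Preliminaries and Problem Statement

**Graph theory.** Graphs are connected and have vertex set $V$ with $p=|V|\ge3$. A *block* is the vertex set of a bridge or of a maximal 2-connected subgraph. Blocks of the second kind are *non-trivial*. All paths from a vertex $i$ to a block $B$ enter $B$ at one vertex, the *gate* $\pi_B(i)$.

The articulated set tree of [1] records the blocks of $G$. Accordingly, $G'\in[G]$ means that $G$ has the same blocks as $G'$ after some leaves of $G$, no two with a common neighbor, are exchanged with their neighbors.

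**Gaussian graphical models.** A *model on $G$* is a vector $X\sim\mathcal N(0,\Sigma)$ whose precision matrix $K=\Sigma^{-1}$ has off-diagonal support $E(G)$. We require all $\Sigma_{ij}\ne0$, so that distances are finite. Such $K$ are dense among the positive definite matrices that vanish on non-edges. The model is *attractive* if $K_{ij}<0$ on every edge.

We observe $X$ plus independent Gaussian noise with diagonal covariance $D\succeq0$. Let $\rho_{ij}$ be the observed correlations and $d_{ij}=-\log|\rho_{ij}|$. If $d^X$ denotes the noiseless distances, then for $i\ne j$
$$d_{ij}=d^X_{ij}+h_i+h_j,\qquad h_i=\tfrac12\log(1+D_{ii}/\Sigma_{ii}).\tag{1}$$
The $h_i$ range freely over $[0,\infty)$.

### 2.1 The Linear Law Problem

A *linear law* of $G$ is an inequality $\sum c_{ij}d_{ij}\ge b$ that holds for every noisy model on $G$. Knowing all laws amounts to knowing the closed convex hull $\mathcal H(G)\subseteq\mathbb R^{\binom V2}$ of the vectors $d$. Let $\mathcal H^+(G)$ be the corresponding hull for attractive models. Our aim is to describe these two sets.

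For disjoint $A,A'\subseteq V$, let $\mathbf 1_{A,A'}$ be the indicator of the pairs with one member in each set. Write $\delta_A=\mathbf 1_{A,V\setminus A}$ and $\delta_v=\delta_{\{v\}}$.

### 2.2 The Ancestor Tree

**Definition 2.1 (Ancestor tree).** Attach a pendant noisy copy to each vertex of $G$. In each non-trivial block, delete the edges and join the vertices to a new *block node*. Suppress all nodes of degree two. The result is a tree $\mathcal T(G)$ with leaves labeled by $V$. Its internal nodes have two types: block nodes and *ancestors*, the latter being the cut vertices of $G$.

The *branches* at a node are the leaf sets of the components left by its removal. The *median* of three leaves is the node at which they lie in different branches.

**Definition 2.2 (Ancestor cone).** The cone $\mathcal C(G)$ is generated by

- the *splits* $\delta_A$, where $A$ is the leaf set on one side of an edge of $\mathcal T(G)$, and
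- the *turns* $\mathbf 1_{A,A'}$, where $A,A'$ are distinct branches at a block node.

Thus a point of $\mathcal C(G)$ charges a leaf-to-leaf path for each edge it uses and for each turn it makes at a block node.

## 3 Linear Laws of General Models

### 3.1 An Identifiability Result

**Theorem 3.1.** *Let $G$ and $G'$ be graphs on $V$.*

*(a) $\mathcal H(G)=\mathcal C(G)$.*

*(b) $\mathcal H(G)=\mathcal H(G')$ if and only if $G'\in[G]$.*

*(c) If $G'\in[G]$, the distance vector of any model on $G$ with all $D_{ii}>0$ is a finite convex combination of distance vectors of noisy models on $G'$.*

So $\sum c_{ij}d_{ij}\ge b$ is a law exactly when $b\le0$ and the form is nonnegative on every split and turn. On a 2-connected graph, however sparse, every law follows from $d_{ij}\ge0$.

**Proof Outline.** Given two vertices of a block, we contract the rest of the block into common neighbors. We then cancel their correlation while keeping the others nonzero. This produces each turn as a direction of recession. See Appendix A.

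### 3.2 Identities and the Ancestor Test

For distinct $i,j,k,l$, put
$$s_1=d_{ij}+d_{kl},\qquad s_2=d_{ik}+d_{jl},\qquad s_3=d_{il}+d_{jk}.$$
Lemma A.2 shows that these linear forms coincide on $\mathcal C(G)$ as follows.

| Position in $\mathcal T(G)$ | Coincidences |
|---|---|
| An edge separates $i,j$ from $k,l$, written $ij\vert kl$ | only $s_2=s_3$ |
| Four different branches at an ancestor | $s_1=s_2=s_3$ |
| Four different branches at a block node | none |

We call these coincidences the *four-point identities* of $G$.

For a triplet $U=\{x,y,z\}$, let $d^U_x=\frac12(d_{xy}+d_{xz}-d_{yz})$. The TIA test of [1] accepts triplets $U,W$ if each $x\in U$ satisfies $d^U_x+d^W_y=d_{xy}$ for at least two $y\in W$.

**Theorem 3.2.**

*(a) Let $f_{ij}:(0,1)\to\mathbb R$ be continuous, and suppose $\sum f_{ij}(|\rho_{ij}|)=0$ for every noisy model on $G$. Then each term is affine in $d_{ij}$, and the identity is a linear combination of four-point identities.*

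*(b) For almost every $K$ and every $D$, TIA accepts $U,W$ if and only if they have the same median and, when that median is a block node, occupy the same three branches.*

*(c) A binomial in the entries of $\Sigma$ vanishes on all noiseless models on $G$ if and only if it does so on the graph $\bar G$ obtained by completing every block.*

The proof is in Appendix B.

**Remark 3.3.** Suppose a non-trivial block contains $x,y$ and a cut vertex $z$, and let $z'$ be a neighbor of $z$ outside the block. Neither $U=\{x,y,z\}$ nor $W=\{x,y,z'\}$ has an ancestor. Yet $d_x^U+d_y^W=d_{xy}$ for all parameters, and TIA accepts the pair. The ancestor faithfulness assumption of [1] forbids this equality. It therefore cannot hold on a graph with both a cycle and a cut vertex.

### 3.3 A Quartet Algorithm and Its Performance

The table lets us reconstruct $\mathcal T(G)$ by leaf insertion, a standard method for trees [13]. Declare two sums tied if they differ by at most $\xi$. Declare $ij|kl$ if only $s_2$ and $s_3$ are tied.

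**Algorithm 1.** Start with two leaves, root the tree at one of them, $r$, and store a descendant leaf at each other node. To insert $x$, start at the child $b$ of $r$.

1. If $b$ is a leaf, subdivide the edge above $b$ and attach $x$ there.
2. Otherwise, let $l_1,\dots,l_m$ be the leaves stored at the children of $b$. Examine $\{r,x,l_1,l_j\}$ for $2\le j\le m$.
3. If $rx|l_1l_2$, attach $x$ on the edge above $b$. If some quartet pairs $x$ with an $l_i$, move to the $i$th child and repeat. Otherwise attach $x$ to $b$.

Finally, find the type of each node of degree at least four from one quartet in different branches.

**Proposition 3.4.** *For almost every $K$ and every $D$, Algorithm 1 with $\xi=0$ returns $\mathcal T(G)$, except for the types of degree-three nodes, in $O(p^2)$ operations. If $G$ is known to have no three-vertex block, this determines $[G]$.*

*Let $\rho_{\min}=\min|\rho_{ij}|$, and let $\gamma\in(0,1]$ be a lower bound on the nonzero differences $|s_a-s_b|$. With $\xi=\gamma/2$, sample correlations give the same output with probability at least $1-\tau$ once $n\ge C\rho_{\min}^{-2}\gamma^{-2}\log(p/\tau)$, where $C$ is an absolute constant.*

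The exception cannot be dropped in general. Adding noise to the middle vertex of a three-vertex path gives a model on the triangle.

## 4 Linear Laws of Attractive Models

For edge lengths $\ell\ge0$, let $d^\ell$ be the shortest-path pseudometric on $G$. Let $\mathcal S(G)$ be the convex cone generated by all $d^\ell$ and all $\delta_v$. It is polyhedral, because $\ell\mapsto d^\ell$ is piecewise linear. Let $\Pi$ be the largest number of paths joining two vertices.

**Theorem 4.1.**

*(a) $\mathcal S(G)\subseteq\mathcal H^+(G)\subseteq\mathcal S(G)-[0,\log\Pi]^{\binom V2}$. Hence a linear form is bounded below on attractive models if and only if it is nonnegative on $\mathcal S(G)$.*

*(b) If $G$ is 3-connected and $\mathcal H^+(G')=\mathcal H^+(G)$, then $G'=G$.*

*(c) Given $G$ and an integer linear form, deciding whether the form is bounded below on $\mathcal H^+(G)$ is coNP-hard.*

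Part (a) suggests that an attractive information distance might always be the expected shortest-path distance for some random edge lengths, plus noise terms. This holds for two natural families and is false in general.

**Theorem 4.2.**

*(a) If every block of $G$ is complete or outerplanar, then $\mathcal H^+(G)=\mathcal S(G)$.*

*(b) There are a graph $G$ and a noiseless attractive model on it with $d\notin\mathcal S(G)$. For this graph $\mathcal H^+(G)$ is not a cone, and some ratio of products of correlations has a finite supremum larger than one.*

**Proof Outline.** Two equal routes between a pair of vertices lower their information distance by about $\log2$. Random edge lengths can imitate this only by fluctuating. Our graph also has long paths with a unique shortest route, along which such fluctuations would accumulate. A hub offers a competing route that exposes them. See Appendices C and D.

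## 5 Conclusion and Future Directions

**Conclusion.** The class $[G]$ is exactly what the linear laws of noisy information distances determine. A sign assumption creates new inequalities, which see inside blocks.

**Future Directions.** For general $G$ we have found $\mathcal H^+(G)$ only up to a bounded error. We do not know whether it is always polyhedral, or whether it equals $\mathcal S(G)$ for all planar graphs. It also remains to classify the graphs with a given attractive hull when they are not 3-connected.

## Appendix A: Proof of Theorem 3.1

We use one elementary fact twice.

**Fact 1.** If a closed convex set contains $0$ and points $x_n$ with $x_n/t_n\to v$ and $t_n\to\infty$, then it contains the ray spanned by $v$.

Both hulls contain $0$. Indeed, if $K$ is the Laplacian of $G$ plus $\epsilon I$, then all correlations tend to one as $\epsilon\downarrow0$.

**Lemma A.1 (Contraction).** *Partition $V$ into connected parts, with indicator matrix $P$. Let $K'\succ0$ be indexed by the parts and vanish between non-adjacent parts. Then $PK'^{-1}P^{\top}$ is a limit of covariance matrices of models on $G$.*

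*Proof.* Place each off-diagonal entry of $K'$ on one edge between the two parts, and each diagonal entry on one vertex of its part. This gives a symmetric $K_0$ with $P^\top K_0P=K'$. Let $L$ be the Laplacian of the edges inside parts, so that $\ker L=\operatorname{range}P$.

Write $K_0+tL$ in the decomposition $\operatorname{range}P\oplus\ker P^\top$. Its first diagonal block is positive definite. Only its second diagonal block depends on $t$, and the least eigenvalue of that block tends to infinity. By Schur complements, $K_0+tL\succ0$ for large $t$, and its inverse tends to $PK'^{-1}P^\top$. Density of models completes the proof. ∎

**Proof of (a).** For distinct $u,v$ in a block $B$, put $\tau^{uv}=\mathbf 1_{\pi_B^{-1}(u),\pi_B^{-1}(v)}$. Correlations of $X$ multiply across a separating vertex. With (1) this gives
$$d=\sum_B\sum_{\{u,v\}\subseteq B}d^X_{uv}\,\tau^{uv}+\sum_vh_v\delta_v.\tag{2}$$
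The vectors $\tau^{uv}$ and $\delta_v$ generate $\mathcal C(G)$, because the split of an edge at a block node is a sum of turns. Hence $\mathcal H(G)\subseteq\mathcal C(G)$.

For the converse, $h_v\to\infty$ gives the ray of $\delta_v$. It remains to obtain the ray of each $\tau^{uv}$.

We claim that $B\setminus\{u,v\}$ splits into connected sets $W_1,\dots,W_m$, each adjacent to both $u$ and $v$, with $m\ge2$ or $uv\in E(G)$. For a bridge take $m=0$. Otherwise take two internally disjoint $u$–$v$ paths. Grow their nonempty interiors, one adjacent vertex at a time, until they partition the components of $B-\{u,v\}$ that they meet. Each remaining component is adjacent to both $u$ and $v$ by 2-connectivity, and forms its own set.

Choose $0<|\beta_a|<1$, with $\sum_a\beta_a=0$ if $m\ge2$. For independent standard Gaussians $\zeta_u,\zeta_v,\epsilon_a$, put
$$\zeta_a=\zeta_u+\beta_a\zeta_v+\epsilon_a .$$
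The precision matrix of $\zeta$ vanishes between distinct $a,b$, and its $uv$ entry is $\sum\beta_a$. The off-diagonal covariances are $0$ for the pair $uv$, and otherwise $1$, $\beta_a$ or $1+\beta_a\beta_b$. Only the first is zero.

Apply Lemma A.1 to the parts $\pi_B^{-1}(u)$, $\pi_B^{-1}(v)$ and $\pi_B^{-1}(W_a)$. Along the resulting noiseless models, $d^X_{uv}\to\infty$ while every other coefficient in (2) stays bounded. Fact 1 gives the ray of $\tau^{uv}$. ∎

The same argument shows that the noiseless hull is the cone generated by the $\tau^{uv}$ alone.

**Lemma A.2.** *The table in Section 3.2 is correct.*

*Proof.* Suppose an edge separates $i,j$ from $k,l$. Exchanging tails at that edge shows that the paths $ik,jl$ together use the same edges and turns as $il,jk$. So $s_2=s_3$. The split of that edge has $s_1=0$ and $s_2=2$.

If the four leaves lie in different branches at one node, the three pairings use the same edges, and the same turns at all other nodes. At an ancestor the three sums therefore agree. At a block node, the turn between the branches of $i$ and $j$ gives $(s_1,s_2,s_3)=(1,0,0)$, and similarly for the other pairings. ∎

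**Proof of (b).** We first show that $\mathcal C(G)$ determines $\mathcal T(G)$ with its types. By Lemma A.2 it determines all relations $ij|kl$. These determine a tree without degree-two nodes, as the proof of Proposition 3.4 shows.

Let $A,A'$ be two branches at an internal node $b$. If $b$ is a block node, then $\mathbf 1_{A,A'}\in\mathcal C(G)$. If $b$ is an ancestor, every generator is positive on some pair outside the support of $\mathbf 1_{A,A'}$:

- A split is positive on some pair involving a third branch.
- A turn at another node either has both its sets in one branch at $b$, or pairs part of one branch with all the others.

Generators are nonnegative, so $\mathbf 1_{A,A'}\notin\mathcal C(G)$. The types are thus determined.

Next we show that the typed tree is equivalent to $[G]$. The tree depends only on the blocks. Exchanging a leaf of $G$ with its neighbor permutes two leaves attached to the same node, which leaves the tree unchanged.

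Conversely, suppose $\mathcal T(G)=\mathcal T(G')$. The leaves attached to an ancestor are the cut vertex itself and its degree-one neighbors. After at most one exchange per ancestor, each ancestor therefore represents the same vertex in both graphs. The non-trivial blocks are now the neighborhoods of the block nodes. The bridges are the remaining tree edges whose ends represent different vertices. So $G'\in[G]$. ∎

**Proof of (c).** All coefficients in (2) are positive, so $d$ lies in the relative interior of $\mathcal C(G)=\mathcal H(G')$. A convex set contains the relative interior of its closure. ∎

## Appendix B: Identities and the Algorithm

**Proof of Theorem 3.2(a).** Put $g(x)=f_{ij}(e^{-x})$. Take the mixed difference of the identity in $h_i$ and $h_j$. All other terms cancel, leaving
$$g(x+s+t)-g(x+s)-g(x+t)+g(x)=0$$
for $x=d^X_{ij}$ and all $s,t\ge0$. By continuity $g$ is affine on $[x,\infty)$, and $x$ can be arbitrarily small. So the identity is affine in $d$. By Theorem 3.1 it is a linear form vanishing on $\mathcal C(G)$.

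It remains to show that any vector $d$ satisfying the four-point identities lies in the span of the splits and turns. We prove this for all typed trees without degree-two nodes, by induction on the number of internal nodes.

With a single block node, the turns span everything. With a single ancestor, the identities say that $d_i^U$ does not depend on the triplet $U\ni i$. Calling it $c_i$, we have $d=\sum c_i\delta_i$.

Otherwise take an internal edge with sides $A$ and $A'$. The identities give $d_{aa'}=\alpha_a+\alpha'_{a'}$ across it. Replace the side $A'$ by a single leaf $*$ with $d_{a*}=\alpha_a$. The new vector satisfies the identities of the smaller tree, so it is a combination of that tree's generators. Replacing $*$ by $A'$ in each generator gives a vector in the desired span. This vector equals $d$ inside $A$, equals $\alpha_a$ across the edge, and vanishes inside $A'$. Adding the corresponding vector for the other side gives $d$. ∎

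**Genericity.** Let $c$ be an integer linear form that vanishes on every $\delta_v$ but not on $\mathcal C(G)$. By (1), $c(d)$ does not depend on $D$. The function $e^{-2c(d)}$ is rational in $K$, and by Theorem 3.1 it is not identically one. There are countably many such forms. So for almost every $K$ and every $D$, none of them vanishes at $d$. This applies to the differences $s_a-s_b$, and to $2(d_x^U+d_y^W-d_{xy})$ for $x\ne y$.

**Proof of Theorem 3.2(b).** Suppose the stated condition holds, with common median $b$. We claim that leaves $x,y\in U\cup W$ in different branches at $b$ satisfy $d_{xy}=c_x+c_y$ for suitable numbers $c_x$. At an ancestor, take $c_x$ to be the cost of the path from $x$ to $b$. At a block node only three turns occur, and any three numbers are the pairwise sums of three others. Hence $d^U_x=c_x$ and $d^W_y=c_y$. Each $x\in U$ has at least two $y\in W$ in other branches, so TIA accepts.

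Suppose the medians $b,b'$ differ. Choose $x\in U$ outside the branch at $b$ that leads to $b'$. At least two $y\in W$ lie outside the branch at $b'$ that leads to $b$. For these, $d_x^U+d_y^W-d_{xy}$ is negative on the sum of all splits. By genericity TIA rejects.

Finally, suppose the common median is a block node and some $x\in U$ has a branch that misses $W$. For any $y\in W$, evaluate on the turn between the branches of $x$ and $y$. There $d_{xy}=1$, $d^W_y=0$ and $d^U_x\le\frac12$. Again TIA rejects generically. ∎

**Proof of Theorem 3.2(c).** Models on $G$ are limits of models on $\bar G$, which gives one direction. Now let $\Sigma^\alpha-c\,\Sigma^\beta$ vanish on $G$. Rescaling the variables shows that both monomials have the same degree in each index, so $\rho^{\alpha-\beta}=c$. Letting all correlations tend to one gives $c=1$.

The resulting linear form vanishes on the noiseless hull, which is the same for $G$ and $\bar G$. So the binomial vanishes on the open set of attractive models on $\bar G$. Being rational in $K$, it vanishes on all models on $\bar G$. ∎

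**Proof of Proposition 3.4.** By Lemma A.2 and genericity, every quartet is classified correctly. Inductively, the current tree is the restriction of $\mathcal T(G)$ to the inserted leaves.

When the search reaches an internal node $b$, the leaf $x$ attaches on the edge above $b$, at $b$, or in the direction of a child. The first case is equivalent to $rx|l_1l_2$. Attachment toward child $i$ is equivalent to $xl_i|rl_j$ for any $j\ne i$. So the insertion is correct. It examines $O(p)$ quartets, since the degrees in a tree sum to $O(p)$. A block node has degree three only if its block has three vertices, which gives the claim about $[G]$.

Gaussian sample correlations satisfy $\Pr(|\hat\rho_{ij}-\rho_{ij}|>\epsilon)\le C_1e^{-c_1n\epsilon^2}$ for $\epsilon\le1$. Take $\epsilon=\rho_{\min}\gamma/20$ and apply a union bound. Then every $|\hat d_{ij}-d_{ij}|<\gamma/8$. Each difference of sums has error below $\gamma/2$, so every tie is decided correctly. ∎

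## Appendix C: Attractive Models

Rescale an attractive model so that $K=I-M$ with $M\ge0$ entrywise. By Perron–Frobenius, $M$ has spectral radius below one. Thus $\Sigma_{ij}$ is the total weight of the walks from $i$ to $j$. The walks that visit $k$ have weight $\Sigma_{ik}\Sigma_{kj}/\Sigma_{kk}$, so $d^X$ satisfies the triangle inequality.

**Proof of Theorem 4.1(a).** Given a walk from $i$ to $j$, set $v_0=i$. Let $v_r$ be the vertex following the last visit to $v_{r-1}$, stopping when $v_m=j$. Then $v_0,\dots,v_m$ is a path.

Cutting at these last visits leaves a closed walk at $i$ and, for each $r$, a walk from $v_{r-1}$ to $v_r$ that never returns to $v_{r-1}$. The walks that yield this path therefore have total weight at most
$$\Sigma_{ii}\prod_{r=1}^m\frac{\Sigma_{v_{r-1}v_r}}{\Sigma_{v_{r-1}v_{r-1}}}=\sqrt{\Sigma_{ii}\Sigma_{jj}}\,\exp\Big(-\sum_rd^X_{v_{r-1}v_r}\Big).$$
Take $\ell_{uv}=d^X_{uv}$ and sum over paths. With the triangle inequality we get $d^\ell-\log\Pi\le d^X\le d^\ell$. Together with (1), this proves the second inclusion.

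For the first, fix $\ell>0$ and give edge $e$ the weight $e^{-t\ell_e}$. Let $\Sigma(t)$ be the covariance, which exists for all $t\ge t_0$ when $t_0$ is large. The walk expansion gives
$$e^{-td^\ell_{ij}}\le\Sigma_{ij}(t)\le e^{-(t-t_0)d^\ell_{ij}}\,\Sigma_{ij}(t_0).$$
Hence $d^X/t\to d^\ell$, and Fact 1 applies. Zero lengths follow by closure, and the rays of the $\delta_v$ come from the noise. ∎

**Proof of Theorem 4.1(b) and (c).** Let $A,B$ be disjoint sets of size at least two, with $a_0\in A$ and $b_0\in B$. Put
$$\Psi(d)=\sum_{a\in A\setminus a_0}d_{a_0a}+\sum_{b\in B\setminus b_0}d_{b_0b}-d_{a_0b_0}.$$
We claim that $\Psi$ is unbounded below exactly when $A$ and $B$ lie in disjoint connected subgraphs.

If they do, give those subgraphs length zero and all other edges length one. Then $\Psi(d^\ell)<0$. If they do not, then for every $\ell$ some shortest path from $a_0$ to a member of $A$ meets one from $b_0$ to a member of $B$. This gives $\Psi(d^\ell)\ge0$. Also $\Psi(\delta_v)\ge0$ for all $v$, so the claim follows from (a).

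Deciding whether two given vertex sets lie in disjoint connected subgraphs is NP-complete [14]. This proves (c).

For (b), take $A=\{u,v\}$ and $B=V\setminus A$. The hull then determines the edges $uv$ for which removing both $u$ and $v$ leaves a connected graph. If $G$ is 3-connected, these are all its edges. So $G\subseteq G'$, the graph $G'$ is also 3-connected, and $G'\subseteq G$ by symmetry. ∎

**Proof of Theorem 4.2(a).** By (2), it suffices to write the restriction of $d^X$ to each block as a nonnegative combination of shortest-path metrics of that block. We then extend the lengths by zero. For a complete block, the triangle inequality suffices.

For an outerplanar block, number the vertices $1,\dots,m$ along the outer cycle, with indices modulo $m$. For $i<j$, put
$$\alpha_{ij}(d)=\tfrac12\,(d_{ij}+d_{i+1,j+1}-d_{i,j+1}-d_{i+1,j}).$$
This form equals one on $\delta_{\{i+1,\dots,j\}}$ and zero on every other cut into two arcs. These $\binom m2$ cuts therefore form a basis, with coordinates $\alpha_{ij}$. Each is a shortest-path metric, with length one across the cut and zero elsewhere. It remains to show $\alpha_{ij}(d^X)\ge0$.

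If two of the four indices coincide, this is the triangle inequality. Otherwise we use Fomin's identity [10]:
$$\Sigma_{ac}\Sigma_{be}-\Sigma_{ae}\Sigma_{bc}=\omega(a\to c,\,b\to e)-\omega(a\to e,\,b\to c).$$
Here $\omega$ is the total weight of pairs of walks in which the second avoids the loop erasure of the first. Every path from $i$ to $j$ meets every path from $i+1$ to $j+1$. Hence $\Sigma_{i,j+1}\Sigma_{i+1,j}\ge\Sigma_{ij}\Sigma_{i+1,j+1}$, as required. ∎

## Appendix D: Proof of Theorem 4.2(b)

**The graph.** Let $\Lambda=\langle a_1,a_2,a_3\mid a_1^4=a_2^4=a_3^4=1\rangle$. Its Cayley graph for the generators $a_\sigma^{\pm1}$ is 6-regular and bipartite. Its blocks are 4-cycles, with three meeting at each vertex.

A free product of finite groups is residually finite. So for each $R$ there is a finite-index normal subgroup $N$ that consists of even words and has no nontrivial element of length at most $R$. Let $\Gamma$ be the Cayley graph of $\Lambda/N$. Form $G$ by joining a hub $z$ to all even vertices of $\Gamma$.

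Fix an even $k\ge4$ and take $R>k$. The graph $G$ is 2-connected, so each $\delta_v$ is itself a shortest-path metric.

**The linear form.** Choose $x_0$ uniformly among the even vertices. Choose types $\sigma_1,\dots,\sigma_k\in\{1,2,3\}$ uniformly subject to $\sigma_i\ne\sigma_{i-1}$. Let $x_i=x_{i-1}a_{\sigma_i}^{\pm1}$, with independent uniform signs. Also choose a uniform odd vertex $s$, and put $s'=sa_1^2$. Define
$$\ell_i=d(x_{i-1},x_i),\qquad g_1=\sum_{i=2}^k\ell_i-d(x_1,x_k),\qquad g_2=d(x_0,z)+d(z,x_k)-d(x_0,x_k),$$
$$\Phi(d)=\mathbb E\,d(s,s')-2\,\mathbb E\ell_1+\frac{140}{\sqrt k}\,\mathbb E\ell_1+280\,\mathbb E(g_1+g_2).$$

**Lemma D.1.** *$\Phi(d)\ge0$ for every shortest-path pseudometric $d$ on $G$.*

*Proof.* *Step 1: the length of the random path is nearly confined to a short interval.* Put
$$Z=\sum_{i=2}^k\ell_i-d(x_k,z),\qquad a=d(x_0,z)-\ell_1,\qquad b=d(x_1,z).$$
The triangle inequality gives $g_1,g_2\ge0$ and
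$$a\le b\le a+2\ell_1,\qquad a-g_2\le Z\le b+g_1 .$$
Let $Z'$ be the point of $[a,b]$ nearest to $Z$. Then $|Z-Z'|\le g_1+g_2$.

Let $\mathcal F_i$ be generated by $x_0$ and the first $i$ steps. Write $\partial_iY=\mathbb E[Y\mid\mathcal F_i]-\mathbb E[Y\mid\mathcal F_{i-1}]$ and $\Delta_i=\mathbb E|\partial_iZ|$.

Given $\mathcal F_1$, the variance of $Z'$ is at most $\ell_1^2$. Orthogonality of martingale differences and Cauchy–Schwarz give $\sum_{i=2}^k\mathbb E|\partial_iZ'|\le\sqrt k\,\mathbb E\ell_1$. Also $\mathbb E|\partial_i(Z-Z')|\le2\,\mathbb E|Z-Z'|$. Hence
$$\sum_{i=2}^k\Delta_i\le\sqrt k\,\mathbb E\ell_1+2k\,\mathbb E(g_1+g_2).\tag{3}$$

*Step 2: the edges at an odd vertex have nearly equal lengths.* The sequence $(x_i,\sigma_i)$ is a Markov chain. At each time it is uniform over the types and the vertices of one parity. Let $f_i(x_i,\sigma_i)$ be the conditional expectation of $\sum_{j>i}\ell_j-d(x_k,z)$ given $\mathcal F_i$. Then
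$$\partial_iZ=\ell_i+f_i(x_i,\sigma_i)-f_{i-1}(x_{i-1},\sigma_{i-1}).$$

Let $\bar f_i(u)$ be the mean of $f_i(u,\sigma)$ over the three types. Choose uniformly a vertex $u$ of parity $i$, two distinct types $\sigma,\sigma'$, and a step from $u$ of the third type. This step may follow either $(u,\sigma)$ or $(u,\sigma')$, and both transitions have the law of step $i+1$ of the chain. The two values of $\partial_{i+1}Z$ differ by $f_i(u,\sigma)-f_i(u,\sigma')$, up to sign. Therefore
$$\mathbb E|f_i(x_i,\sigma_i)-\bar f_i(x_i)|\le2\Delta_{i+1}\qquad(1\le i\le k-1).$$

Put $e_i(u,v)=d(u,v)+\bar f_i(v)-\bar f_{i-1}(u)$. On a uniform edge of $\Gamma$ with $v$ of parity $i$, the last two displays give
$$\mathbb E|e_i|\le3\Delta_i+2\Delta_{i+1}\qquad(2\le i\le k-1).$$

Now let $i$ be even and let $v$ be a uniform neighbor of $s$. Traversing the edge in both directions gives
$$e_i(s,v)+e_{i+1}(v,s)=2\big(d(s,v)-c_i(s)\big),\qquad c_i=\tfrac12(\bar f_{i-1}-\bar f_{i+1}).$$
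So $\mathbb E|d(s,v)-c_i(s)|\le\frac12(3\Delta_i+5\Delta_{i+1}+2\Delta_{i+2})$. Average over the even $i\in[2,k-2]$, of which there are at least $k/4$. By (3), some $c=c_i$ satisfies
$$\eta:=\mathbb E|d(s,v)-c(s)|\le\frac{10}k\sum_{i=2}^k\Delta_i\le\frac{10}{\sqrt k}\,\mathbb E\ell_1+20\,\mathbb E(g_1+g_2).$$

*Step 3: opposite corners are far apart.* Let $m(s)=\min_{v\sim s}d(s,v)$. Then $m(s)\ge c(s)-\sum_{v\sim s}|d(s,v)-c(s)|$, so $\mathbb E\,m(s)\ge\mathbb E\ell_1-7\eta$.

The vertices $s,s'$ are distinct, and are adjacent neither to each other nor to the hub. Any path between them therefore starts and ends with two different edges of $\Gamma$. Since $d$ is a shortest-path pseudometric, $d(s,s')\ge m(s)+m(s')$. Hence $\mathbb E\,d(s,s')\ge2\,\mathbb E\ell_1-14\eta$, which gives $\Phi(d)\ge0$. ∎

**Lemma D.2.** *For suitable $k$ and $R$, some noiseless attractive model on $G$ has $\Phi(d)<0$.*

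*Proof.* Let $A$ be the adjacency matrix of $\Gamma$, let $0<w<1/6$, and put $S=(I-wA)^{-1}$. For $\kappa>0$, set $\kappa_v=\kappa$ on even vertices and $\kappa_v=6w\kappa$ on odd vertices. Define
$$X_v=\zeta_v+\kappa_vX_z,$$
where $\zeta\sim\mathcal N(0,S)$ and $X_z\sim\mathcal N(0,1)$ are independent.

The precision matrix equals $I-wA$ on $\Gamma$, and $K_{vz}=-\big(\kappa_v-w\sum_{u}A_{vu}\kappa_u\big)$. This is $0$ for odd $v$ and $-\kappa(1-36w^2)$ for even $v$. So $X$ is an attractive model on $G$.

Fix $w$ and $k$, and let $R\to\infty$. Walks of length above $n$ contribute at most $\sum_{j>n}(6w)^j$ to an entry of $S$. The entries that appear in $\Phi$ therefore converge to the corresponding walk sums on the Cayley graph of $\Lambda$. In that graph every interior $x_i$ separates the earlier vertices of the path from the later ones. So the limits have the form
$$S_{vv}=s_0,\qquad S_{x_ix_j}=s_0\lambda^{|i-j|},\qquad S_{ss'}=s_0\mu .$$
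As $w\to0$ we have $\lambda\sim w$. We also have $\mu\sim2w^2$, because $s$ and $s'$ have two common neighbors. Take $w$ small enough that $\lambda<1$.

Put $q=\lambda^{k-1}$ and $\kappa^2=s_0q$. In the limit, all variances on $\Gamma$ lie in $[s_0,s_0(1+q)]$. The vertices $x_0,x_k$ are even and $x_1$ is odd, so
$$g_2=\log\frac{\lambda^k+q}{q}\le\lambda,\qquad \ell_i\le-\log\lambda+q,\qquad \rho_{x_1x_k}\le\lambda^{k-1}(1+6w).$$
The last two bounds give $g_1\le kq+6w$. As $k\to\infty$, we have $kq\to0$, $\ell_1\to-\log\lambda$ and $d(s,s')\to-\log\mu$. Therefore
$$\limsup_{k\to\infty}\ \lim_{R\to\infty}\Phi(d)\le\log\frac{\lambda^2}{\mu}+280\,(6w+\lambda).$$
The right side tends to $-\log2$ as $w\to0$. Choose $w$ small, then $k$ large, then $R$ large. ∎

The two lemmas give $d\notin\mathcal S(G)$. By Theorem 4.1(a), $\Phi$ is bounded below on $\mathcal H^+(G)$. It takes a negative value there, so $\mathcal H^+(G)$ is not a cone.

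Finally, take $k$ to be a perfect square, so that some positive multiple $\Phi'$ of $\Phi$ has integer coefficients. Then $e^{-\Phi'(d)}$ is a ratio of products of correlations. Its supremum over attractive models on $G$ is finite and larger than one. ∎
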